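# The error bound condition and the mean complexity of the gradient projection algorithm under a random tilt

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient projection algorithm on a smooth compact $m$-dimensional manifold without boundary. A random linear term, uniformly distributed in a ball of radius $\sigma$, is subtracted from the objective, and the starting point is then chosen in the worst way. For every function with a Lipschitz gradient, the mean number of iterations at which the norm of the tangent gradient exceeds $\varepsilon$ is $O(\sigma^{-m}\ln(1/\varepsilon))$. The constant is explicit, and the power $m$ cannot be lowered in this class of problems. For a fixed real-analytic problem we find the exact order, provided that the start lies in a sublevel set whose only stationary points are the minimizers. For small $\sigma$ and $\varepsilon\to0$ this order is $\sigma^{\alpha-1}\ln(1/\varepsilon)$. Here $\alpha$ is the best power in the error bound condition of the unperturbed problem if the set of minimizers is finite, and $\alpha=0$ otherwise.

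**Keywords:** error bound condition, Lezanski – Polyak – Lojasiewicz inequality, gradient projection algorithm, proximal smoothness, smoothed analysis, real-analytic function

## Introduction

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B_r(x)$ for a closed ball, and $\omega_k$ for the volume of the unit ball in $\mathbb R^k$. The distance to a set $A$ and the metric projection onto it are $\varrho(\cdot,A)$ and $P_A$. Throughout, $S\subset\mathbb R^n$ is a compact $C^\infty$ submanifold without boundary, of dimension $1\leqslant m\leqslant n-1$, with tangent subspaces $T_x$ and $m$-dimensional volume $\operatorname{vol}$.

For the problem
$$\min_{x\in S}f(x) \tag{1}$$
the *gradient projection algorithm* (GPA) is the process
$$x_0\in S,\qquad x_{k+1}=P_S\bigl(x_k-tP_{T_{x_k}}f'(x_k)\bigr). \tag{2}$$
Let $f_*$ be the minimum in (1), $\Omega_*$ the set of minimizers, and $\Omega=\{x\in S: P_{T_x}f'(x)=0\}$ the set of stationary points. If $f$ and $S$ are real-analytic, then the *error bound condition*
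$$\varrho(x,\Omega)\leqslant\mu\|P_{T_x}f'(x)\|^\alpha,\qquad x\in S, \tag{3}$$
holds for some $\alpha\in(0,1]$ and $\mu>0$ [2].

Balashov [1] deduced from (3) the *Lezanski – Polyak – Lojasiewicz* (LPL) inequality $\nu(f(x)-f_*)\leqslant\|P_{T_x}f'(x)\|^{2\alpha}$, with $\nu^{-1}$ proportional to $\mu^2$. It holds on a sublevel set whose points are no farther from $\Omega_*$ than from $\Omega\setminus\Omega_*$. The resulting rate of the GPA is linear for $\alpha=1$ and sublinear otherwise. It is explicit once $\alpha$ and $\mu$ are known, but even the power is known only for special classes of problems; see [3, 4] for recent results. Without an error bound, the standard estimate is $O(\varepsilon^{-2})$ iterations to make the tangent gradient smaller than $\varepsilon$ [5].

The numbers $\alpha$ and $\mu$ are very sensitive to the data. Consider the *tilted* objective and its tangent gradient
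$$f_a(x)=f(x)-(a,x),\qquad g_a(x)=P_{T_x}f_a'(x).$$
For smooth data and almost all $a$, the stationary points of $f_a$ are nondegenerate by Sard's theorem. Then (3) holds with $\alpha=1$, cf. [6]; see [7, 8] for generic results of this type. However, $\mu$ now depends on $a$, and its mean can be infinite even on a circle (Section 2). This leads to our question. *How many iterations does the GPA need on average over $a$, and what trace does the original power $\alpha$ leave in the answer?*

Let $a$ be uniformly distributed in $B_\sigma(0)$, and run (2) for $f_a$. For $A\subset S$ put
$$N_\varepsilon(a,A)=\sup_{x_0\in A}\#\{k\geqslant0:\|g_a(x_k)\|>\varepsilon\}.$$
This number bounds the first index with $\|g_a(x_k)\|\leqslant\varepsilon$. Our lower bounds hold for that index as well.

In Section 2 we prove that $\mathbb E N_\varepsilon(a,S)=O(\sigma^{-m}\ln(1/\varepsilon))$ for every $f$ with a Lipschitz gradient, with an explicit constant and with no error bound assumed. The power $m$ is sharp for manifolds containing a flat piece. In Section 3 we treat real-analytic problems. On a sublevel set as in [1], for small $\sigma$ and $\varepsilon\to0$, the mean has the exact order $\sigma^{\alpha-1}\ln(1/\varepsilon)$, where $\alpha$ is the best power in (3) near a finite set $\Omega_*$. For an infinite $\Omega_*$ the order is always $\sigma^{-1}\ln(1/\varepsilon)$.

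The model is the smoothed analysis of Spielman and Teng [9]. The closest result known to us is that of Anagnostides and Sandholm [10], who control the error bound constant of a perturbed matrix game with high probability. The quantitative Morse theorem [11] gives perturbations with explicitly nondegenerate critical points, but does not estimate mean running times. The idea of counting near-critical values, which we use throughout, is due to Yomdin [12].

## 1. Auxiliary facts

The manifold $S$ is *proximally smooth* with constant $R>0$ if every point at distance less than $R$ from $S$ has a unique projection onto $S$. Such an $R$ always exists.

The following assumptions hold in the whole paper. Fix $\sigma_0>0$. In the $R$-neighbourhood of $S$, the gradient $f'$ is Lipschitz with constant $L_1$ and $\|f'\|+\sigma_0\leqslant L$. Further,
$$\Lambda=L_1+\frac{2L}{R},\qquad 0<t\leqslant\frac1\Lambda,\qquad 0<\sigma\leqslant\sigma_0 .$$
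This is the range of step sizes used in [1]. For $\|a\|\leqslant\sigma_0$ we have $\|g_a\|\leqslant L$ and $t\|g_a\|\leqslant R/2$. Hence the iterates are uniquely defined and continuous in $a$, and $N_\varepsilon$ is lower semicontinuous in $a$.

The first proposition is standard; item (iii) is a form of the descent estimate in [13].

**Proposition 1.** *Let $\|a\|\leqslant\sigma_0$.*

*(i) The map $g_a$ is Lipschitz with constant $L_1+L/R$ in the intrinsic metric of $S$.*

*(ii) An open intrinsic ball of radius $r\leqslant R/2$ has volume at least $\omega_m(r/2)^m$.*

*(iii) The iterates satisfy $f_a(x_k)-f_a(x_{k+1})\geqslant\frac t2\|g_a(x_k)\|^2$.*

**Proof.** For a unit normal $p$ at $x$, the open ball of radius $R$ centred at $x+Rp$ misses $S$. So the second fundamental form has norm at most $1/R$, and $x\mapsto P_{T_x}$ is intrinsically Lipschitz with constant $1/R$. This gives (i).

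On the ball in (ii), centred at $x$, we have $\|P_{T_y}-P_{T_x}\|\leqslant1/2$. Thus the 1-Lipschitz map $y\mapsto P_{T_x}(y-x)$ shortens tangent vectors at most by the factor 2. Lifting segments that start at $0$, we see that the image of the ball contains the open ball of radius $r/2$ in $T_x$. This gives (ii).

Put $v=-tg_a(x_k)$. The geodesic from $x_k$ with velocity $v$ is at time 1 within $\|v\|^2/(2R)$ of $x_k+v$. Hence so is $x_{k+1}$, and
$$f_a(x_{k+1})\leqslant f_a(x_k)-t\|g_a(x_k)\|^2+\tfrac12(L_1+L/R)\|v\|^2 .$$
This gives (iii). □

Call a set, a map or a family *tame* if it is globally subanalytic. For real-analytic $f$ and $S$, all sets, minima and derivatives formed below are tame.

**Proposition 2.** *(i) [14] The members of a tame family of sets have a bounded number of connected components. An infinite tame set contains a nonconstant arc.*

*(ii) [14] In each nonempty member of a tame family one can choose a point that depends tamely on the parameter.*

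*(iii) [14] For a tame family of maps of one variable, the domain splits into a bounded number of points and of intervals on which all components are $C^2$ and monotone. A positive tame function of $\rho$ is asymptotic to a multiple of a rational power of $\rho$ as $\rho\to+0$.*

*(iv) (Yomdin – Gromov lemma [15], in the form of [16, Section 5].) For a tame family of subsets of $[-1,1]^d$ of dimension at most $m$, there is $J$ such that each member is the union of the images of at most $J$ maps from $(0,1)^m$ that are $C^1$ and 1-Lipschitz.*

In particular, in the real-analytic case $f(\Omega)$ is finite. Near an isolated stationary point there is also a largest power for which (3) holds; we call it the *best power* at this point. The next result is Gwoździewicz's theorem, read in a chart.

**Proposition 3** [17]. *Let $f$ and $S$ be real-analytic and let $x_*$ be an isolated point of $\Omega_*$. Then $x_*$ is isolated in $\Omega$. If $\alpha$ is the best power at $x_*$, then for small $\rho$*
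$$\min\{f(x)-f_*: x\in S,\ \|x-x_*\|=\rho\}$$
*lies between two positive multiples of $\rho^{1+1/\alpha}$.*

We shall use the LPL inequality in a counting form. Put $E_a(\delta)=\{x\in S:\|g_a(x)\|\leqslant\delta\}$. For a compact $A\subset S$, let $V_a(\delta,A)$ be the largest number of points of $f_a(A\cap E_a(\delta))$ at mutual distances at least $\delta^2/\Lambda$. This number is subadditive in $A$ and upper semicontinuous in $a$.

The LPL inequality with the power 2 on $A$ implies $V_a(\delta,A)\leqslant1+\Lambda/\nu$ for all $\delta$. Unlike that inequality, a bound for $V_a$ allows saddle points and maxima.

**Lemma 1.** *If all iterates from $A$ stay in a compact set $A'$, then for $0<\varepsilon<L$*
$$N_\varepsilon(a,A)\leqslant\frac9{t\Lambda}\sum_{0\leqslant j<\log_2(L/\varepsilon)}V_a(2^{-j}L,A').$$

**Proof.** Consider the iterates with $\delta/2<\|g_a(x_k)\|\leqslant\delta$. By Proposition 1(iii), the values of $f_a$ at them are at least $t\delta^2/8$ apart. Keeping every $\lceil8/(t\Lambda)\rceil$-th value, we get a set counted by $V_a(\delta,A')$. It remains to use $\lceil8/(t\Lambda)\rceil\leqslant9/(t\Lambda)$ and to sum over $\delta=2^{-j}L$. □

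For $f\in C^2$ and a stationary point $z$ of $f_a$, the derivative of $g_a$ at $z$ is a symmetric operator $H$ on $T_z$, the *Hessian*. The point is *nondegenerate* if $H$ is invertible.

**Lemma 2.** *Let $f\in C^2$ and $\|a\|\leqslant\sigma_0$. Let $z$ be a nondegenerate stationary point of $f_a$ in the relative interior of $A\subset S$, and let $\lambda$ be the smallest eigenvalue of $H$. Then*
$$\liminf_{\varepsilon\to0}\frac{N_\varepsilon(a,A)}{\ln(1/\varepsilon)}\geqslant\frac{L}{R\Lambda}\cdot\frac1{t|\lambda|}.$$

**Proof.** The iteration map has derivative $I-tH$ at $z$, and $t\|H\|\leqslant1-L/(R\Lambda)$ by Proposition 1(i). So all eigenvalues of this derivative are positive, and the largest one is $\gamma=1-t\lambda\ne1$.

Use the coordinates $P_{T_z}(x-z)=v_1+v_2$, where $v_1$ lies in the eigenspace of $\gamma$ and $v_2$ is orthogonal to it. Fix $0<\eta<\min\{\gamma,|\gamma-1|\}$. In a small neighbourhood of $z$, one step preserves the cone $\|v_2\|\leqslant\|v_1\|$ and multiplies $\|v_1\|$ by a factor in $[\gamma-\eta,\gamma+\eta]$. By nondegeneracy, $\|g_a\|\geqslant\kappa\|v_1\|$ there for some $\kappa>0$.

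If $\gamma<1$, start at a fixed point $x_0\neq z$ of the cone. If $\gamma>1$, start in the cone with $\|v_1\|=2\varepsilon/\kappa$. Then $\|g_a(x_k)\|>\varepsilon$ during the first
$$\frac{\ln(1/\varepsilon)-O(1)}{|\ln(\gamma\mp\eta)|}$$
steps, with the upper sign in the first case. Let $\varepsilon\to0$, then $\eta\to0$, and use $|\ln\gamma|\leqslant t|\lambda|R\Lambda/L$. □

## 2. The LPL inequality and the GPA under a random tilt

**Theorem 1.** *Under the assumptions of Section 1, put*
$$K=\frac{\omega_{n-m}}{\omega_n}\Bigl(\frac{6\Lambda}{\sigma}\Bigr)^m\operatorname{vol}S .$$
*(a) For $0<\varepsilon<L$,*
$$\mathbb EN_\varepsilon(a,S)\leqslant\frac{36K}{t\Lambda}\Bigl\lceil\log_2\frac L\varepsilon\Bigr\rceil. \tag{4}$$
*(b) There is a measurable function $M(a)$ such that $\mathbb P\{M>s\}\leqslant C_nK/s$ for all $s>0$, with $C_n$ depending only on $n$, and the following holds whenever $M(a)<\infty$. For all $0<\varepsilon<L$, the number $N_\varepsilon(a,S)$ is at most the right-hand side of (4) with $M(a)$ in place of $K$. For every $x\in S$ there is a local minimizer $z$ of $\|g_a\|$ on $S$ with*
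$$\|x-z\|\leqslant\frac{4M(a)}\Lambda\|g_a(x)\|,\qquad |f_a(x)-f_a(z)|\leqslant\frac{12M(a)}\Lambda\|g_a(x)\|^2. \tag{5}$$

**Proof.** Fix $0<\delta\leqslant L$ and put $\rho=\delta/\Lambda\leqslant R/2$. Take a maximal subset of $E_a(\delta)$ with mutual intrinsic distances at least $\rho$. The open intrinsic balls of radius $\rho/2$ about its points are disjoint, and they lie in $E_a(3\delta/2)$ by Proposition 1(i). By Proposition 1(ii), the number of points is at most
$$M_\delta(a)=\frac1{\omega_m}\Bigl(\frac{4\Lambda}\delta\Bigr)^m\operatorname{vol}E_a(3\delta/2).$$
The open balls of radius $\rho$ about the same points cover $E_a(\delta)$. On each of them, $f_a$ differs from its value at the centre by at most $\int_0^\rho(\delta+\Lambda s)\,ds=3\delta^2/(2\Lambda)$. Therefore
$$V_a(\delta,S)\leqslant4M_\delta(a). \tag{6}$$

For fixed $x$, the vector $P_{T_x}a$ has density at most $\omega_{n-m}/(\omega_n\sigma^m)$ on $T_x$. So
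$$\mathbb P\{x\in E_a(3\delta/2)\}\leqslant\frac{\omega_m\omega_{n-m}}{\omega_n}\Bigl(\frac{3\delta}{2\sigma}\Bigr)^m .$$
Integration over $S$ gives $\mathbb EM_\delta\leqslant K$. Now (a) follows from (6) and Lemma 1.

For (b) put $M=\sup_{0<\delta\leqslant L}M_\delta$. The bound for $N_\varepsilon$ follows in the same way. If $\delta>\sigma$, then trivially $M_\delta\leqslant C_nK$. To treat $\delta\leqslant\sigma$, define a measure on $\mathbb R^n$ by
$$\mathfrak m(B)=\int_S\mathcal H^{n-m}\bigl(B\cap B_{4\sigma}(0)\cap(f'(x)+T_x^\perp)\bigr)\,d\operatorname{vol}(x),$$
where $\mathcal H^{n-m}$ is Hausdorff measure. Its total mass is at most $\omega_{n-m}(4\sigma)^{n-m}\operatorname{vol}S$. The distance from $a$ to the plane $f'(x)+T_x^\perp$ equals $\|g_a(x)\|$. Hence, for $\|a\|\leqslant\sigma$ and $\delta\leqslant\sigma$,
$$\mathfrak m(B_{3\delta}(a))\geqslant\omega_{n-m}\delta^{n-m}\operatorname{vol}E_a(3\delta/2).$$
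Thus $\sup_{\delta\leqslant\sigma}M_\delta(a)$ is at most $C_n\Lambda^m$ times the Hardy – Littlewood maximal function of $\mathfrak m$ at $a$. That function exceeds $s$ on a set of Lebesgue measure at most $3^n\mathfrak m(\mathbb R^n)/s$ [18, Theorem 7.4]. Dividing by $\omega_n\sigma^n$, we obtain the tail estimate.

It remains to prove (5). If $g_a(x)=0$, take $z=x$. Otherwise put $\delta=\min\{2\|g_a(x)\|,L\}$. Let $z$ minimize $\|g_a\|$ on the connected component $\Gamma$ of $E_a(\delta)$ that contains $x$. Either $\|g_a(z)\|<\delta$ or $E_a(\delta)=S$, so $z$ is a local minimizer on $S$. The connected set $\Gamma$ is covered by at most $M(a)$ of the above balls of radius $\rho$. Hence its diameter is at most $2M(a)\delta/\Lambda$, and the interval $f_a(\Gamma)$ has length at most $3M(a)\delta^2/\Lambda$. □

Formula (5) consists of the error bound condition and the LPL inequality with their optimal powers, on the whole manifold. The set $\Omega$ has been enlarged to the set of local minimizers of $\|g_a\|$. The next example shows that (4) cannot be obtained by averaging the original constant $\mu$.

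**Example.** Let $S$ be the unit circle, $x=(\cos\theta,\sin\theta)$, and $f(x)=x_2-x_1x_2$. Then
$$\frac{df_a}{d\theta}=\cos\theta-\cos2\theta+a_1\sin\theta-a_2\cos\theta .$$
For $a=0$ this is $\frac32\theta^2+O(\theta^4)$. For small $a$, its minimum $s(a)$ over a fixed small arc about $\theta=0$ is attained near $\theta=0$. The function $s$ is analytic, with $s(0)=0$ and $s'(0)=(0,-1)$. If $s(a)>0$, the arc contains no stationary point. So the constant in (3) for $f_a$ and $\alpha=1$ is at least a fixed multiple of $1/s(a)$. Its mean is infinite for every $\sigma>0$.

The power of $\sigma$ in (4) cannot be lowered, even on a fixed manifold.

**Theorem 2.** *Let $S$ contain the cube $[-2,2]^m\times\{0\}$, and let $\sigma_0=1$. There are $L$ and $L_1$ such that for each $\sigma\in(0,1]$ some $f\in C^\infty$ satisfies the assumptions of Section 1 and*
$$\mathbb EN_\varepsilon(a,S)\geqslant\frac1{8t\sigma^m}\ln\frac1\varepsilon\qquad\text{for all }0<\varepsilon\leqslant(\sigma/2)^{2m}.$$

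**Proof.** Fix smooth functions $\chi$ and $\phi$ on $\mathbb R$ with $\chi(\xi+1)=\chi(\xi)+1$ and $\phi(\xi+1)=\phi(\xi)$, such that $\chi(\xi)=0$ and $\phi(\xi)=4\xi^2$ for $|\xi|\leqslant1/4$. Put $J=\lceil1/\sigma\rceil$, $h=1/J$ and $\gamma=\sigma h^{m-1}$. Denote the first $m$ coordinates by $(s,y_1,\dots,y_{m-1})$ and set
$$f=\frac\gamma2s^2+p(y)s+\sigma h\sum_{i=1}^{m-1}\phi(y_i/h),\qquad p(y)=\sigma\sum_{i=1}^{m-1}h^i\chi(y_i/h).$$
Since $\sigma/2\leqslant h\leqslant\sigma$, the first and second derivatives of $f$ are bounded on bounded sets uniformly in $\sigma$. This defines $L$ and $L_1$; we take $L_1\geqslant2$, so that $t\gamma\leqslant1/2$.

With probability $1/2$ we have $0\leqslant a_1<\sigma$. As $j$ runs over $\{0,\dots,J-1\}^{m-1}$, the number $p(hj)$ runs over all multiples of $\gamma$ in $[0,\sigma)$. Choose $j$ so that $s_*=(a_1-p(hj))/\gamma\in[0,1)$, and put $y_i^*=h\bigl(j_i+a_{i+1}/(8\sigma)\bigr)$.

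Near $y^*$ the function $p$ is constant. On the line $y=y^*$ in the cube we therefore have $\partial f_a/\partial y=0$ and $\partial f_a/\partial s=\gamma(s-s_*)$. The GPA started at $(s_*-1/2,y^*,0)$ stays on this line, and
$$\|g_a(x_k)\|=\frac\gamma2(1-t\gamma)^k\geqslant\frac\gamma2e^{-2t\gamma k}.$$
Since $\varepsilon\leqslant\gamma^2/4$, this exceeds $\varepsilon$ for all $k<\ln(1/\varepsilon)/(4t\gamma)$. Finally, $\gamma\leqslant\sigma^m$. □

## 3. The power in the error bound condition and the mean complexity

Now let $S$ be real-analytic and let $f$ be real-analytic near $S$. For $c>f_*$ put $S_c=\{x\in S:f(x)\leqslant c\}$ and $\Omega_c=\Omega\cap S_c$. Let $Z$ be $\Omega_c$ or $\Omega_*$. If $Z$ is finite, define $\alpha(Z)$ as the least of the best powers at its points; this is the largest power for which (3) holds near $Z$. If $Z$ is infinite, put $\alpha(Z)=0$.

**Theorem 3.** *Let $f$ and $S$ be real-analytic and $c>f_*$. There are $C,\kappa,\sigma_1>0$, independent of $\sigma$, $\varepsilon$ and $t$, such that for $0<\sigma\leqslant\sigma_1$*
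$$\mathbb EN_\varepsilon(a,S_c)\leqslant\frac Ct\,\sigma^{\alpha(\Omega_c)-1}\Bigl\lceil\log_2\frac L\varepsilon\Bigr\rceil,\qquad0<\varepsilon<L, \tag{7}$$
$$\liminf_{\varepsilon\to0}\frac{\mathbb EN_\varepsilon(a,S_c)}{\ln(1/\varepsilon)}\geqslant\frac\kappa t\,\sigma^{\alpha(\Omega_*)-1}. \tag{8}$$
*In particular, the two orders coincide if $\Omega_c=\Omega_*$.*

The hypothesis on the sublevel set in [1, Theorem 1] implies $\Omega_c=\Omega_*$. This equality also holds for all $c$ close to $f_*$. For $c\geqslant\max_Sf$, estimate (7) covers all starting points.

**Proof of (7).** Put $\alpha=\alpha(\Omega_c)$ and choose $c'>c$ with $\Omega_{c'}=\Omega_c$. Since $f_a(x_k)\leqslant f_a(x_0)$, the iterates from $S_c$ stay in $S_{c'}$ as soon as $\sigma\operatorname{diam}S\leqslant c'-c$. By Lemma 1, it suffices to prove
$$\mathbb EV_a(\delta,S_{c'})\leqslant C\sigma^{\alpha-1},\qquad0<\delta\leqslant L. \tag{9}$$

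There are a finite set $Y$ and a number $\mu>0$ such that for all $r>0$
$$x\in S_{c'},\quad\|g_0(x)\|\leqslant4r\quad\Longrightarrow\quad\varrho(x,Y)\leqslant\mu r^\alpha. \tag{10}$$
If $\Omega_c$ is finite, take $Y=\Omega_c$ and use (3) and compactness. Otherwise take for $Y$ one point of $S$, and $\mu=\operatorname{diam}S$.

Cover $S$ by finitely many pieces that have, in suitable orthonormal coordinates, the form $\varphi(Q)$. Here $Q\subset\mathbb R^m$ is a closed cube, $\varphi(u)=(u,\zeta(u))$, and $\zeta$ is analytic near $Q$ with $\|\zeta'\|\leqslant1$. By subadditivity, it is enough to prove (9) for $A=\varphi(Q)\cap S_{c'}$.

Write $a=(b,b')\in\mathbb R^m\times\mathbb R^{n-m}$ and fix $b'$ with $\|b'\|\leqslant\sigma$. Let $G(u)$ be the gradient of $f(\varphi(u))-(b',\zeta(u))$. The gradient of $f_a\circ\varphi$ is $G-b$, and
$$\|g_a(\varphi(u))\|\leqslant\|G(u)-b\|\leqslant2\|g_a(\varphi(u))\|. \tag{11}$$
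Put
$$r=\max\{\sigma,\delta\},\qquad\ell=\mu r^\alpha,\qquad X=\{u\in Q:\varphi(u)\in S_{c'},\ \|G(u)\|\leqslant3r\}.$$
By (11), $\varphi(X)$ contains $A\cap E_a(\delta)$ whenever $\|b\|\leqslant\sigma$. Also $\|g_0\|\leqslant4r$ on $\varphi(X)$. By (10), $X$ is then covered by the balls $B_\ell(y)$, where $y$ runs over the projections to $\mathbb R^m$ of the points of $Y$.

The sets
$$\Bigl\{\Bigl(\frac{u-y}\ell,\frac{G(u)}{3r}\Bigr):u\in X\cap B_\ell(y)\Bigr\}\subset[-1,1]^{2m}$$
have dimension at most $m$ and belong to a tame family with parameters $b',r,\ell,y$. By Proposition 2(iv), $X$ is the union of the images of at most $J$ maps $\psi_i:(0,1)^m\to X$ of class $C^1$ with
$$\operatorname{Lip}\psi_i\leqslant\ell,\qquad\operatorname{Lip}(G\circ\psi_i)\leqslant3r.$$
The number $J$ does not depend on $b'$, $\sigma$ or $\delta$, and the maps do not depend on $b$.

Divide the domain of each $\psi_i$ into $q^m$ equal cubes, where $q=\lceil r/\delta\rceil$. On each cube, $G\circ\psi_i$ varies by at most $3\sqrt m\,\delta$. Call a cube *active* for $b$ if $\|G\circ\psi_i-b\|\leqslant2\delta$ at one of its points. By (11), the images of the active cubes under $\varphi\circ\psi_i$ cover $A\cap E_a(\delta)$.

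On an active cube, $\|G\circ\psi_i-b\|\leqslant C\delta$. So $f_a\circ\varphi\circ\psi_i$ varies on it by at most $C\delta\ell/q\leqslant C\delta^2r^{\alpha-1}$. Hence this cube contributes to $V_a(\delta,A)$ at most
$$1+Cr^{\alpha-1}\leqslant C\sigma^{\alpha-1}.$$
The set of $b$ with $\|b\|\leqslant\sigma$ for which a given cube is active has measure at most $C\min\{\sigma,\delta\}^m\leqslant C(\sigma/q)^m$. There are at most $Jq^m$ cubes, so
$$\int_{\|b\|\leqslant\sigma}V_{(b,b')}(\delta,A)\,db\leqslant C\sigma^{m+\alpha-1}.$$
Integrating over $\|b'\|\leqslant\sigma$ and dividing by $\omega_n\sigma^n$, we get (9). □

**Proof of (8).** Put $\alpha=\alpha(\Omega_*)$ and assume that $f_*=0$. Let $\Theta(a)$ be the maximum of $1/|\lambda|$ over the nondegenerate stationary points $z$ of $f_a$ with $f(z)<c$, where $\lambda$ is the smallest eigenvalue of the Hessian at $z$. If there are no such points, put $\Theta(a)=0$. By Proposition 2(i), the number of these points is at most some $J$ independent of $a$. By Lemma 2 and Fatou's lemma, it suffices to show that
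$$\mathbb E\Theta\geqslant\kappa\sigma^{\alpha-1}. \tag{12}$$

*Step 1: a direction of slow growth.* We move a suitable point of $\Omega_*$ to the origin, which changes $f_a$ only by a constant. We claim that there are a unit vector $e$, a compact tame set $A\subset S$ and constants $\ell_0,C_1>0$ with the following properties, for all small $\eta>0$ and $\ell=\ell_0\eta^\alpha$.

1. For each $\tau\in[0,\ell]$, some $x\in A$ has $(e,x)=\tau$ and $f(x)+\eta\|x\|\leqslant C_1\eta\ell$.
2. On $A$ we have $f(x)-\eta\|x\|\geqslant-C_1\eta\ell$.
3. Every $x\in A$ with $f(x)-\eta\|x\|\leqslant C_1\eta\ell$ lies in the interior of $A$ relative to $S$ and has $f(x)<c$.

If $\Omega_*$ is infinite, it contains an arc joining two distinct points, which we denote by $0$ and $\ell_0e$. We take $A=S$. The three properties follow because $f$ vanishes on the arc, $f\geqslant0$ on $S$, and $S$ is bounded.

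If $\Omega_*$ is finite, take as the origin a minimizer with best power $\alpha$, and put $p=1+1/\alpha$ and $\ell_0=1$. By Proposition 3, $f(x)\geqslant\kappa_1\|x\|^p$ on $A=S\cap B_{\rho_0}(0)$ for some $\kappa_1,\rho_0>0$. Since $\ell^p=\eta\ell$, this gives property 2 and forces $\|x\|=O(\ell)$ in property 3. By Propositions 2 and 3, there is a continuous curve $x(\rho)\in S$ with
$$\|x(\rho)\|=\rho,\qquad f(x(\rho))\leqslant C\rho^p,$$
for which $x(\rho)/\rho$ has a limit $e$ as $\rho\to0$. Its part $0\leqslant\rho\leqslant2\ell$ gives property 1.

*Step 2: a curve of stationary points.* For $b\perp e$ with $\|b\|\leqslant\eta$ and for $\tau\in[0,\ell]$, put
$$w_b(\tau)=\min\{f(x)-(b,x):x\in A,\ (e,x)=\tau\}.$$
Choose a minimizer $x_b(\tau)$ that is tame in $(b,\tau)$. By Step 1, $|w_b|\leqslant C_1\eta\ell$, and property 3 applies to $x_b(\tau)$.

Up to finitely many points, $[0,\ell]$ is a union of at most $J_1$ open intervals on which $x_b$ is $C^2$ and $w_b$ is monotone. The number $J_1$ does not depend on $b$ or $\eta$. Therefore $\int_0^\ell|w_b'|\,d\tau\leqslant2C_1J_1\eta\ell$. Hence $|w_b'|\leqslant4C_1J_1\eta$ on a subset $I_b$ of these intervals of measure at least $\ell/2$. Set $\eta=\sigma/(1+4C_1J_1)$. Then
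$$a(\tau)=b+w_b'(\tau)e\in B_\sigma(0),\qquad\tau\in I_b .$$

Write $x=x_b(\tau)$ and $\dot x=dx_b/d\tau\in T_x$. Since $(e,\dot x)=1$, the vector $e$ is not normal to $S$ at $x$. By the Lagrange multiplier rule, $g_{b+se}(x)=0$ for some $s$. Taking the inner product with $\dot x$ gives $s=w_b'(\tau)$. So $x$ is a stationary point of $f_{a(\tau)}$.

Its Hessian $H$ is nonnegative on $T_x\cap e^\perp$, by minimality on the slice. Differentiation of $g_{a(\tau)}(x_b(\tau))=0$ gives
$$H\dot x=w_b''(\tau)P_{T_x}e. \tag{13}$$
Any $v\in T_x$ can be written as $v=(e,v)\dot x+v'$ with $v'\in T_x\cap e^\perp$. By (13),
$$(Hv,v)=(e,v)^2w_b''+(Hv',v')\geqslant-|w_b''|\,\|v\|^2 .$$
On the other hand, $(H\dot x,\dot x)=w_b''$ and $\|\dot x\|\geqslant1$. Thus the smallest eigenvalue $\lambda$ of $H$ satisfies
$$|\lambda|\leqslant|w_b''(\tau)|. \tag{14}$$

*Step 3: nondegeneracy.* The set $\mathcal N=\{(x,a)\in S\times\mathbb R^n:g_a(x)=0\}$ is an $n$-dimensional analytic manifold, with fibres $f'(x)+T_x^\perp$ over $S$. Its tangent spaces are given by $H\,dx=P_{T_x}da$. So the projection $(x,a)\mapsto a$ is singular exactly where $\det H=0$.

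Each $f_a$ has a minimizer on each component of $S$. Hence this projection maps each component of $\mathcal N$ onto $\mathbb R^n$. By Sard's theorem, the analytic function $\det H$ does not vanish identically on any component, and its zero set is null in $\mathcal N$.

The smooth map $(x,a)\mapsto(P_{e^\perp}a,(e,x))\in e^\perp\times\mathbb R$ takes null sets to null sets, and it takes $(x_b(\tau),a(\tau))$ to $(b,\tau)$. Consequently, for almost every $b$, the point $x_b(\tau)$ is nondegenerate for almost all $\tau\in I_b$. Let $I_b'$ be the set of these $\tau$. By (13), $w_b''\neq0$ on $I_b'$.

*Step 4: integration.* Distinct values of $\tau$ give distinct points $x_b(\tau)$. The change of variables $s=w_b'(\tau)$ and (14) yield, for almost every $b$,
$$\frac\ell2\leqslant\int_{I_b'}d\tau=\int_{\mathbb R}\ \sum_{\tau\in I_b':\,w_b'(\tau)=s}\frac{ds}{|w_b''(\tau)|}\leqslant J\int_{\|b+se\|\leqslant\sigma}\Theta(b+se)\,ds .$$
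Integrate over $b\in e^\perp$ with $\|b\|\leqslant\eta$, and divide by $\omega_n\sigma^n$. We obtain
$$\mathbb E\Theta\geqslant\frac{\omega_{n-1}\ell_0\,\eta^{n-1+\alpha}}{2J\omega_n\sigma^n}.$$
Since $\eta$ is a fixed multiple of $\sigma$, this is (12). □

Thus, for isolated minimizers, the best power in (3) can be read off from the mean behaviour of the GPA. For example, let $f$ be quadratic with a unique minimizer on a sphere. By [3, Corollary 2], either the Hessian is nondegenerate or $f-f_*$ has the local form $\|v\|^2+\|w\|^4$. For $c$ close to $f_*$, the mean complexity then has order $\ln(1/\varepsilon)$ or $\sigma^{-2/3}\ln(1/\varepsilon)$, respectively. An infinite set of minimizers always gives the worst order $\sigma^{-1}\ln(1/\varepsilon)$, even if the unperturbed problem satisfies (3) with $\alpha=1$.

These estimates concern the tilted problem: a point with $\|g_a\|\leqslant\varepsilon$ is only guaranteed to have $\|g_0\|\leqslant\varepsilon+\sigma$. The constants in Theorem 3, unlike the constant in (4), are not explicit. When $\alpha(\Omega_c)<\alpha(\Omega_*)$, a gap remains between (7) and (8), and we do not determine the exact order in that case.
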